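\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\cE{\mathcal E}
\newcommand\e{\varepsilon}
\newcommand\ind{\mathbf 1}
\newcommand\db{\bar\partial}
\newcommand\la{\lambda^{\mathrm a}}
\newcommand\lb{\lambda^{\mathrm b}}
\newcommand\ga{\gamma^{\mathrm a}}
\newcommand\gb{\gamma^{\mathrm b}}
\newcommand\av[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{A Triple Logarithm in the Error of the Implicit Scheme for the Quasi-Variational Inequality of Market Making with Alpha Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.9\textwidth}
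\noindent\textbf{Abstract:} We determine the worst-case maximum-norm error of implicit time stepping for the quasi-variational inequality of market making with a nondegenerate alpha signal and truncated coefficients. The terminal reward may depend on the signal. It is assumed to have two bounded derivatives, to be concave in the inventory, and to be compatible with the cost of market orders. We prove that the time-discretization error is $O(\delta t\log\log\log(1/\delta t))$. If the truncation level is large enough, this bound is attained by smooth rewards arbitrarily close in $C^2$ to the linear liquidation cost. The lower bound also holds for the fully discrete scheme with $\delta\alpha=O(\delta t)$. Hence the scheme is not of first order on this class of rewards.
\medskip

\noindent\textbf{Keywords:} quasi-variational inequality, implicit numerical scheme, sharp error bound, parabolic obstacle problem, extinction point.
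\end{minipage}
\end{center}

\section{Introduction}

Control problems with transaction costs lead to free boundary problems whose solutions are not smooth. The accuracy of a numerical scheme for such a problem cannot be read off from its formal order.

In the model of Cartea and Wang \cite{cw}, a market maker observes a signal that predicts price moves, and trades with limit and market orders. Meteykin \cite{m} discretizes the resulting Hamilton--Jacobi--Bellman quasi-variational inequality (HJBQVI) implicitly in time. He studies convergence by the method of \cite{bs} and gives no rate. The scheme is formally of first order, and the convergence argument makes no use of the particular form of the terminal reward. It is natural to ask whether convergence can be improved to first-order convergence for all smooth rewards.

The available estimates do not settle this. Implicit schemes for general HJBQVIs converge \cite{abl}. The general error bounds for monotone schemes and for switching problems have order at most one half \cite{bj,gkp,cr}. For scalar obstacle problems the implicit Euler method is of first order in Hilbert space norms \cite{rulla,nsv}. In the maximum norm, the closest result we know is that of Fetter \cite{fetter}, who obtains almost optimal order under regularity assumptions satisfied by a one-phase Stefan problem. For the binomial approximation of the American put, Lamberton \cite{lam} obtains first order up to a power of the logarithm. We know of no earlier example showing that some loss is necessary for smooth data.

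In this paper we show that first order fails, and we find the exact loss. Consider terminal rewards that have two bounded derivatives in the signal, are concave in the inventory, and cannot be improved by a market order. For a nondegenerate signal and truncated coefficients, the time-discretization error on the whole line is at most
\[
C\,\delta t\,\log\log\log(1/\delta t)
\]
(Theorem \ref{upper}). If the truncation level is large enough, a small smooth bump added to the linear liquidation cost produces an error of exactly this order (Theorem \ref{lower}). The lower bound also applies to the fully discrete scheme of \cite{m} with $\delta\alpha=O(\delta t)$, whatever is done at the artificial boundary. It concerns the perturbed reward, and we do not claim it for the unperturbed one.

The loss occurs when an interval on which the market maker waits shrinks to a point. The associated linear error is a second moment of the motion of the free boundary, measured in parabolic variables. We show that the tail of this measure is $O(Y^{-2})$, so that the moment can diverge only logarithmically. The time step cuts the moment off at $Y^2\approx\log\log(1/\delta t)$, which gives the third logarithm.

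The example was suggested by extinction in the oxygen depletion problem \cite{cg} and by the iterated-logarithm law of Herrero and Vel\'azquez \cite{hv} for the related supercooled Stefan problem. We do not use their asymptotics. The reduction to a linear equation by the maximum principle follows the approach of \cite{fetter}, and the scaling step in it is a version of the device of \cite{ishii}. The link between switching problems and double obstacle problems is also known, see \cite{gt}.

\section{Model}

We use the reduced equation of \cite{m}. Dividing the signal by its volatility $\rho>0$, we may assume that $\rho=1$. Denote the signal by $x\in\R$, the time to maturity by $s\in[0,T]$, and the inventory by $q\in\{-\overline Q,\dots,\overline Q\}$, where $\overline Q\ge1$. As in \cite{m}, the coefficients contain the truncated signal $\bar x=\min\{A,\max\{-A,x\}\}$. Put $b=-k\bar x$, $L=\frac12\partial_{xx}+b\,\partial_x$, and
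\begin{align*}
H_q[v](x)=\sigma\bar xq-\phi q^2&+\la\big(\max\{v_q,v_{q-1}+\Delta\}(x+\ga)-v_q(x)\big)\\
&+\lb\big(\max\{v_q,v_{q+1}+\Delta\}(x-\gb)-v_q(x)\big),
\end{align*}
with $v_{\pm(\overline Q+1)}=-\infty$. Here $\Upsilon>\Delta\ge0$ are the cost of a market order and the half-spread, and the other parameters are positive. The HJBQVI is
\begin{equation}\label{qvi}
\min\Big\{\partial_sv_q-Lv_q-H_q[v],\ v_q-\max\{v_{q-1},v_{q+1}\}+\Upsilon\Big\}=0,\qquad v(0,\cdot)=g .
\end{equation}

\begin{definition}
A terminal reward $g$ is admissible if $g_q\in W^{2,\infty}(\R)$, the sequence $q\mapsto g_q(x)$ is concave for every $x$, and $|g_{q+1}-g_q|\le\Upsilon$.
\end{definition}

The linear liquidation cost $g_q=-\Upsilon|q|$, used in the numerical experiment of \cite{m}, is admissible. Throughout, $\|\cdot\|$ is the maximum norm. The positive constants $C$ and $c$ depend only on the model parameters and on an upper bound for $\|g\|_{W^{2,\infty}}$.

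\begin{proposition}[Structure of the solution]\label{structure}
For admissible $g$, equation (\ref{qvi}) has a solution with $|v|+|v_s|+|v_x|+|v_{xx}|\le C$. The differences $w_q=v_{q+1}-v_q\in[-\Upsilon,\Upsilon]$ satisfy
\begin{equation}\label{double}
(\partial_s-L)w_q=G_q-F_q^++F_q^-,\qquad F_q^\pm=|G_q|\ind_{\{w_q=\pm\Upsilon\}},
\end{equation}
where $G_q=H_{q+1}[v]-H_q[v]$ is bounded and Lipschitz in $(s,x)$. Moreover,
\begin{equation}\label{Phi}
(\partial_s-L)v_q=H_q[v]+\Phi_q,\qquad \Phi_q=\sum_{j\ge q}F_j^++\sum_{j<q}F_j^-,
\end{equation}
and $\Phi_q=0$ a.e.\ on the open set where the constraint on $v_q$ is strict.
\end{proposition}

\begin{proof}
Put $\pi_q^\pm=\kappa(\pm w_q-\Upsilon)^+$ for $-\overline Q\le q<\overline Q$, and $\pi_q^\pm=0$ otherwise. Consider the penalized system
\[
(\partial_s-L)v_q=H_q[v]+\pi_q^++\pi_{q-1}^- .
\]
Its right side is the concave running reward plus a positive combination of four terms $\mathcal Tv-v$. Here $(\mathcal Tv)_q=\max\{v_q,v_{q\pm1}+\mathrm{const}\}$, possibly shifted in $x$. Each $\mathcal T$ is monotone, commutes with constants, and preserves concavity in $q$. Picard iteration therefore gives a solution that is concave in $q$, and the flow is order preserving and nonexpansive. Comparison with $g\pm Cs$ and translation in time give $|v_s|\le C$.

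On $\{w_q>\Upsilon\}$ we have $(\partial_s-L)w_q\le C+\pi_{q+1}^+-\pi_q^+$. The maximum principle yields $\|\pi_q^+\|\le C+\|\pi_{q+1}^+\|$, and the same argument applies to $\pi^-$. Thus the penalties are bounded uniformly in $\kappa$, and so are $v_x$ and $v_{xx}$.

Along a sequence $\kappa\to\infty$, the solutions converge locally uniformly and the $\pi_q^\pm$ converge weakly$^*$ to functions $\Pi_q^\pm\ge0$ that vanish off $\{w_q=\pm\Upsilon\}$. By concavity, $F_q^\pm=\Pi_q^\pm-\Pi_{q\pm1}^\pm$ lies between $0$ and $\Pi_q^\pm$. This gives (\ref{qvi}), the first equation in (\ref{double}), and (\ref{Phi}) with $\Phi_q=\Pi_q^++\Pi_{q-1}^-$. The formula for $F_q^\pm$ follows because $(\partial_s-L)w_q=0$ a.e.\ on level sets of $w_q$.
\end{proof}

By Bony's maximum principle, this solution is also the bounded viscosity solution considered in \cite{m}.

\section{Numerical scheme}

Write $\tau=\delta t$, $s_n=n\tau\le T$, $\db V^n=(V^n-V^{n-1})/\tau$, and
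\[
\Lambda(\tau)=\log\log\log(1/\tau).
\]
The step $\tau$ is always assumed small. The implicit time discretization of (\ref{qvi}) is
\begin{equation}\label{semi}
\min\Big\{\db V_q^n-LV_q^n-H_q[V^n],\ V_q^n-\max\{V^n_{q-1},V^n_{q+1}\}+\Upsilon\Big\}=0,\qquad V^0=g .
\end{equation}
The penalization used in Proposition \ref{structure} gives a solution with $V^n\in W^{2,\infty}(\R)$.

Let $\nabla^\pm$ be the forward and backward difference quotients on the grid $h\mathbb Z$, where $h=\delta\alpha$, and let $\mathcal I$ be linear interpolation. The \emph{fully discrete scheme} of \cite{m} is (\ref{semi}) at the nodes, with the replacements
\begin{equation}\label{full}
L\ \to\ \tfrac12\nabla^+\nabla^-+b^+\nabla^+-b^-\nabla^-,\qquad H_q[V^n]\ \to\ H_q[\mathcal IV^n].
\end{equation}
We use it only at nodes whose stencil lies in $[-A,A]$.

Let $p_t$ be the centered Gaussian density of variance $t$, and let $P_t$ be convolution with $p_t$. Let $\Gamma_j$ be a sum of $j$ independent exponential variables of mean $\tau$. Then $R=(1-\frac\tau2\partial_{xx})^{-1}$ satisfies $R^j=\E P_{\Gamma_j}$. We write $O_{-1}(B)$ for a distribution $\xi_0+\partial_x\xi_1$ with $\|\xi_0\|+\|\xi_1\|\le CB$. Since $b$ is bounded and Lipschitz, $b\,\partial_x\xi=O_{-1}(\|\xi\|)$.

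\begin{proposition}[Linear stability]\label{linear}
Let the $Z^n$ be bounded, with $Z^0=0$. If $\db Z^n-\frac12Z^n_{xx}=O_{-1}(B)$ for all $n$, or $\db Z^n-LZ^n=O_{-1}(B)$ for all $n$, then $\|Z^n\|\le C\sqrt{s_n}\,B$.
\end{proposition}

\begin{proof}
We have $\|R^j\partial_x\xi\|\le \E\Gamma_j^{-1/2}\|\xi\|\le Cs_j^{-1/2}\|\xi\|$. Hence in both cases
\[
\|Z^n\|\le C\tau\sum_{i=1}^n s_{n-i+1}^{-1/2}\big(B+\|Z^i\|\big).
\]
The weakly singular Gronwall inequality completes the proof.
\end{proof}

\section{Motion of the free boundary}\label{fb}

In this section $w$ is any function with the properties stated for $w_q$ in Proposition \ref{structure}, and we drop the index $q$. Put
\[
u=w+\Upsilon\ge0,\qquad z=u_s,\qquad \mu^\pm=\partial_sF^\pm,\qquad f=-G-bu_x .
\]
Fix a base point $(s_0,x_0)$ with $0<s_0\le T$. For $0<s<s_0$ define
\[
r=s_0-s,\qquad y=\frac{x-x_0}{\sqrt r},\qquad \av{\varphi}_r=\int\varphi(s_0-r,x)\,p_r(x-x_0)\,dx .
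\]
By interpolation, $u_x$ is H\"older continuous in time with exponent $1/2$. With $f_0=f(s_0,x_0)$ we therefore have
\begin{equation}\label{heat}
z-\tfrac12u_{xx}=-f+F^--F^+,\qquad |f-f_0|\le C(|x-x_0|+\sqrt r).
\end{equation}
For a constant $C_0$ chosen below, set
\[
m(r)=\av{|z|}_r,\qquad N(r)=\av{z^2}_r+C_0\sqrt r,\qquad D(r)=r\av{z_x^2}_r,\qquad \nu^\pm=p_r(x-x_0)\,|\mu^\pm| .
\]
Null sets of times are discarded without further mention. All constants are independent of the base point.

\begin{proposition}[Monotonicity]\label{mono}
The distributions $\mu^\pm$ are signed Radon measures, and for $0<r_1<r_2<s_0$
\begin{equation}\label{mon}
\nu^\pm\{r_1<r<r_2\}\le m(r_2)-m(r_1)+C\sqrt{r_2},\qquad
\int_{r_1}^{r_2}(D+\sqrt r)\frac{dr}r\le N(r_2)-N(r_1).
\end{equation}
In particular, $\nu^\pm$ has mass at most $C$. If $4\ell^2<s_0$, then
\begin{equation}\label{cyl}
|\mu^\pm|\{r<\ell^2,\ |x-x_0|\le2\ell\}\le C\ell\sqrt{N(4\ell^2)} .
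\end{equation}
For all $\varrho,\ell>0$ and $Y\ge0$,
\begin{gather}
\int_{\{\varrho\le r\le2\varrho\}}\frac{d|\mu^\pm|}{\sqrt r\,(1+y^2)}\le C,\qquad
\nu^\pm\{\varrho\le r\le2\varrho,\ |y|\ge Y\}\le Ce^{-Y^2/4},\label{block}\\
\nu^\pm\{r\le16\ell^2,\ |x-x_0|\ge\ell,\ |y|\ge Y\}\le Ce^{-Y^2/8}.\label{side}
\end{gather}
\end{proposition}

\begin{proof}
Let $\hat z$ and $\hat F^\pm$ be forward difference quotients in time of $w$ and $F^\pm$. Where $\hat z>0$, the later value of $w$ is off the lower obstacle and the earlier value is off the upper one. Hence $\hat F^-\le0\le\hat F^+$ there. Where $\hat z<0$ the signs are reversed. Where $\hat z=0$ we have $|\hat F^\pm|\le C$, because $G$ is Lipschitz. Apply Kato's inequality and the chain rule to the equation for $\hat z$, and let the increment tend to zero. By lower semicontinuity we obtain, in distributions,
\[
(\partial_s-L)|z|+|\mu^+|+|\mu^-|\le C,\qquad (\partial_s-L)z^2+z_x^2\le C .
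\]
Test these inequalities with $p_r(x-x_0)$. After an integration by parts, the drift terms are bounded by $C/\sqrt r$. This gives (\ref{mon}) if $C_0$ is large.

Next, test the first inequality with $p_{r+\ell^2}(x-x_0)$ on $r<\min\{4\ell^2,s_0\}$. This function is at least $c/\ell$ on the cylinder in (\ref{cyl}). So the cylinder has measure at most $C\ell$ whenever $\ell\le C$. If $4\ell^2<s_0$, its measure is at most
\[
C\ell\Big(\int|z|(s_0-4\ell^2,x)\,p_{5\ell^2}(x-x_0)\,dx+\ell\Big),
\]
and the Cauchy--Schwarz inequality gives (\ref{cyl}).

To get (\ref{block}), cover the strip $\varrho\le r\le2\varrho$ by translates of a cylinder with $\ell=2\sqrt\varrho$. To get (\ref{side}), sum (\ref{block}) over $\varrho=2^{3-i}\ell^2$, $i\ge0$, noting that $y^2\ge\max\{Y^2,2^{i-4}\}$ on the $i$th strip.
\end{proof}

When $D$ is small, $u$ is close to a parabola. Put
\[
a(r)=f_0+\av z_r,\qquad \theta(r)=\big(D(r)/\av{z^2}_r+r\big)^{1/2},
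\]
with $\theta(r)=\infty$ if $\av{z^2}_r=0$.

\begin{proposition}[Quadratic approximation]\label{quad}
We have $\big|m(r)-|\av z_r|\big|\le C\theta(r)$ and
\begin{equation}\label{l2}
\big\langle(\tfrac12u_{xx}-a(r))^2+(F^+)^2+(F^-)^2\big\rangle_r\le C\theta(r)^2 .
\end{equation}
If $u(s_0-r,x_0)\le Cr$, then for every $Y\ge1$
\begin{equation}\label{curv}
a(r)\ge-CY^{-2}-Ce^{Y^2/4}\theta(r).
\end{equation}
\end{proposition}

\begin{proof}
The Gaussian Poincar\'e inequality gives $\av{z^2}_r-\av z_r^2\le D\le C\theta^2$, which proves the first claim. Since $\av z_r^2\le\av{z^2}_r\av{\ind_{\{z\ne0\}}}_r$, it also gives $\av{\ind_{\{z=0\}}}_r\le\theta^2$. The functions $F^\pm$ are bounded and vanish a.e.\ where $z\ne0$. Now (\ref{l2}) follows from (\ref{heat}).

Let $U(y)=u(s_0-r,x_0+\sqrt r\,y)/r$. By (\ref{l2}) and the Cauchy--Schwarz inequality,
\[
0\le U(Y)+U(-Y)=2U(0)+\int_{-Y}^Y(Y-|y|)U''\,dy\le C+2aY^2+CY^{3/2}e^{Y^2/4}\theta .
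\]
This proves (\ref{curv}).
\end{proof}

The next estimate is the main step of the upper bound. Its proof shows that, apart from few scales, the free boundary can reach the region $|y|\ge Y$ only while $m$ is within $CY^{-2}$ of $|f_0|$.

\begin{proposition}[Tail bound]\label{tail}
For all $Y\ge1$ we have $\nu^\pm\{|y|\ge Y\}\le CY^{-2}$. Consequently,
\begin{equation}\label{moment}
\int_{\{r\ge\tau\}}y^2\,d\nu^\pm\le C\Lambda(\tau).
\end{equation}
\end{proposition}

\begin{proof}
Replacing $w$ by $-w$ exchanges the two measures, so we consider $\nu=\nu^-$. We may assume that $Y$ is large. Choose $\ell_0\in(\sqrt{s_0}/2,\sqrt{s_0})$ so that no $r_j=\ell_j^2$ is exceptional, where $\ell_j=2^{-j}\ell_0$. For $j\ge1$ let
\[
S_j=\{\ell_j\le|x-x_0|<2\ell_j,\ |y|\ge Y\}.
\]
The part of $\{|y|\ge Y\}$ outside these sets is controlled by (\ref{side}). On $S_j$ we have $r\le4r_j/Y^2$ and $p_r(x-x_0)\le Ye^{-Y^2/2}/\ell_j$. By (\ref{cyl}),
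\begin{equation}\label{shell}
\nu(S_j)\le CYe^{-Y^2/2}\sqrt{N(r_{j-1})}.
\end{equation}

\emph{Step 1: indices that can be discarded.} Put $\kappa=e^{-Y^2/4}$ and $J=\lceil Y\rceil$. If $N(r_{j+J})<(1-\kappa)N(r_{j-1})$, then
\[
\sqrt{N(r_{j-1})}\le\frac2\kappa\Big(\sqrt{N(r_{j-1})}-\sqrt{N(r_{j+J})}\Big).
\]
The function $N$ is nondecreasing and bounded. By (\ref{shell}), all such $j$ together contribute at most $CY^2e^{-Y^2/4}$.

Since $u\ge0$ and $|u_{xx}|\le C$, we have $|u_x|\le C\sqrt u$. Together with $|u_s|\le C$, this shows that $u>0$ on $S_j$ if $\sqrt{u(s_0,x_0)}\ge C_1\ell_j$ with $C_1$ large. In that case $\nu(S_j)=0$. At most $C\log Y$ indices satisfy $Y^{-2}\ell_j<\sqrt{u(s_0,x_0)}<C_1\ell_j$, and their contribution is negligible by (\ref{shell}).

\emph{Step 2: a remaining index.} Let $j$ be any other index, and write $\ell=\ell_j$. Then
\begin{equation}\label{jet}
u(s_0,x_0)\le Y^{-4}\ell^2,\qquad |u_x(s_0,x_0)|\le CY^{-2}\ell ,
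\end{equation}
and $N(r_{j-1})-N(r_{j+J})\le\kappa N(r_{j-1})$. By (\ref{mon}), $\ell_{j-1}\le\kappa N(r_{j-1})$. It follows that $\av{z^2}_r\ge N(r_{j-1})/2$ on $[r_{j+J},r_{j-1}]$. Using (\ref{mon}) again, we get
\[
\ell\le C\kappa,\qquad \int_{r_{j+J}}^{r_{j-1}}\theta^2\,\frac{dr}r\le C\kappa .
\]
Choose $\varrho=\varrho_j\in(r_j,r_{j-1})$ with $\theta(\varrho)^2\le C\kappa$, and put $a=a(\varrho)$. Inequality (\ref{curv}), with $Y/2$ in place of $Y$, gives $a\ge-CY^{-2}$.

We claim that also $a\le CY^{-2}$, unless $\nu(S_j)=0$. Put $\tilde u=P_\varrho u(s_0-\varrho,\cdot)-f_0\varrho$. By (\ref{heat}),
\begin{equation}\label{duh}
u(s_0,\cdot)=\tilde u+\int_0^\varrho P_r\big[f_0-f+F^--F^+\big](s_0-r,\cdot)\,dr .
\end{equation}
By (\ref{heat}) and (\ref{l2}), the bracket has $L^2$ norm at most $C\min\{1,\theta(r)\}$ with respect to $p_r(x-x_0)\,dx$. Evaluate (\ref{duh}) and its derivative at $x_0$, use (\ref{jet}), and split the integral at $r_{j+J}$. This yields
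\[
|\tilde u(x_0)|+\ell|\tilde u'(x_0)|\le CY^{-2}\ell^2+C\ell\int_0^\varrho\min\{1,\theta\}\frac{dr}{\sqrt r}
\le C\ell^2\big(Y^{-2}+\sqrt\kappa+2^{-J}\big)\le CY^{-2}\ell^2 .
\]
For $|x-x_0|\le2\ell$, (\ref{l2}) and the Cauchy--Schwarz inequality give $|\frac12\tilde u''(x)-a|\le C\sqrt\kappa$.

In (\ref{duh}) we have $F^-\ge0$ and $F^+\le Cu\le C(|x-x_0|+\ell)$. Hence $u(s_0,x)\ge\tilde u(x)-C\ell^3$ for $|x-x_0|\le2\ell$. Since $r\le4\ell^2/Y^2$ on $S_j$, we conclude that
\[
u\ge a(x-x_0)^2-CY^{-2}\ell^2\quad\text{on }S_j .
\]
If $a$ exceeds a large multiple of $Y^{-2}$, then $u>0$ on $S_j$ and $\nu(S_j)=0$. This proves the claim. By Proposition \ref{quad}, every remaining index with $\nu(S_j)>0$ satisfies
\begin{equation}\label{window}
\big|m(\varrho_j)-|f_0|\big|\le CY^{-2},\qquad \sqrt{\varrho_j}\le C\kappa .
\end{equation}

\emph{Step 3: summation.} Let $i$ be the smallest such index, and let $j\ge i$ be any such index. Then
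\[
S_i\cup\dots\cup S_j\subset\{\varrho_j<r<\varrho_i\}\cup\{r\le4\ell_j^2,\ |x-x_0|\ge\ell_j,\ |y|\ge Y\}.
\]
The first set has measure at most $CY^{-2}$ by (\ref{mon}) and (\ref{window}). The second is controlled by (\ref{side}). The bound does not depend on $j$, so the tail estimate follows.

Finally, (\ref{block}) gives $\nu\{r\ge\tau,\ |y|\ge Y\}\le C\log(1/\tau)e^{-Y^2/4}$. Use this for $Y^2\ge8\log\log(1/\tau)$ and the tail estimate for smaller $Y$. Integration against $2Y\,dY$ gives (\ref{moment}).
\end{proof}

\section{Convergence rate of the numerical scheme}

By Proposition \ref{mono}, $\Phi_q$ has one-sided limits in time in $L^1_{\rm loc}(\R)$. Let $W^n$ be the bounded solution of the linear scheme with the exact right side,
\begin{equation}\label{W}
\db W^n-\tfrac12W^n_{xx}=b\,v_x(s_n)+H[v(s_n)]+\Phi(s_n-),\qquad W^0=g .
\end{equation}

\begin{proposition}[Error formula]\label{formula}
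With $r$ and $y$ taken at the base point $(s_n,x_0)$,
\[
W_q^n(x_0)-v_q(s_n,x_0)=\frac\tau4\int_{\{r\ge\tau\}}y^2p_r(x-x_0)\,d(\partial_s\Phi_q)+O(\tau),
\]
uniformly in $n$ and $x_0$. In particular, $\|W^n-v(s_n)\|\le C\tau\Lambda(\tau)$.
\end{proposition}

\begin{proof}
The function $v-g$ solves the heat equation with the bounded source $S=bv_x+H[v]+\Phi+\frac12g''$. The sequence $W^n-g$ solves its implicit discretization with source $S(s_n-)$. Moreover, $\partial_sS=\partial_s\Phi+O_{-1}(1)$.

Consider a constant source switched on at time $s_n-r$, and put $j=\lceil r/\tau\rceil$. The exact response at time $s_n$ is $\int_0^rP_t\,dt$. The discrete response is $\tau\sum_{i=1}^jR^i=\E\int_0^{\Gamma_j}P_t\,dt$. By superposition,
\begin{equation}\label{super}
W^n-v(s_n)=K_{s_n}*S(0+)+\int_{(0,s_n)}K_{s_n-s}*\partial_sS(ds),\qquad K_r=\E\int_r^{\Gamma_j}p_t\,dt .
\end{equation}

Let $r\ge\tau$, and write $\Gamma=\Gamma_j$ and $y=x/\sqrt r$. We have
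\[
\E\Gamma=j\tau,\qquad \E(\Gamma-r)^2=r\tau+O(\tau^2),\qquad \E|\Gamma-r|^i\le C(r\tau)^{i/2}\quad(i\le4).
\]
Expand the integral defining $K_r$ to second order about $\Gamma=r$. The remainder is $\frac12\int_r^\Gamma(\Gamma-t)^2\partial_t^2p_t\,dt$. For $t$ between $r$ and $\Gamma$,
\[
\frac{|\Gamma-t|}t\le\frac{|\Gamma-r|}r,\qquad t^2|\partial_t^2p_t|\le\frac{C(1+\Gamma/r)}{\sqrt t\,(1+y^2)},
\]
and $|\int_r^\Gamma t^{-1/2}dt|\le2|\Gamma-r|/\sqrt r$. Since $r\partial_rp_r=\frac12(y^2-1)p_r$, we obtain
\begin{equation}\label{kernel}
K_r=(j\tau-r)p_r+\frac\tau4(y^2-1)p_r+O\Big(\frac{\tau\sqrt{\tau/r}}{\sqrt r\,(1+y^2)}\Big).
\end{equation}
The first-order expansion, with $\|\partial_t\partial_xp_t\|_{L^1}\le Ct^{-3/2}$, gives in the same way $\|\partial_xK_r\|_{L^1}\le C\tau/\sqrt r$.

For $r<\tau$ we have $K_r=\int_0^\infty e^{-t/\tau}p_t\,dt-\int_0^rp_t\,dt$. Hence $|K_r|\le C\sqrt\tau\,e^{-|x|/\sqrt\tau}$ and $\|\partial_xK_r\|_{L^1}\le C\sqrt\tau$.

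Thus $\|K_r\|_{L^1}\le C\tau$ and $\int_0^T\|\partial_xK_r\|_{L^1}dr\le C\tau$. So $S(0+)$ and the $O_{-1}(1)$ term contribute $O(\tau)$ to (\ref{super}).

It remains to integrate against $\partial_s\Phi_q$, which by (\ref{Phi}) is a finite sum of measures $\mu^\pm$. Cylinders of width $\sqrt\tau$ and height $\tau$ have measure at most $C\sqrt\tau$, so the region $r<\tau$ contributes $O(\tau)$. The terms $(j\tau-r-\tau/4)p_r$ contribute $O(\tau)$ because $\nu^\pm$ has bounded mass. The remainder in (\ref{kernel}) contributes $O(\tau)$ by the first bound in (\ref{block}), summed over dyadic $\varrho\ge\tau$. This proves the formula, and (\ref{moment}) gives the last claim.
\end{proof}

\begin{theorem}[Upper bound]\label{upper}
For every admissible terminal reward and all sufficiently small $\tau$, the solutions of (\ref{qvi}) and (\ref{semi}) satisfy
\[
\max_{n,q}\|V_q^n-v_q(s_n,\cdot)\|\le C\,\tau\log\log\log(1/\tau).
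\]
\end{theorem}

\begin{proof}
Let $\hat V^0=g$ and $\db\hat V^n-L\hat V^n=H[v(s_n)]+\Phi(s_n-)$. The difference $Z=\hat V-W$ satisfies $\db Z^n-LZ^n=b\,\partial_x(W^n-v(s_n))$. By Propositions \ref{linear} and \ref{formula},
\[
\|\hat V^n-v(s_n)\|\le E:=C\tau\Lambda(\tau).
\]
Put $\kappa=3E/\Upsilon\le1/2$ and $\cE_n=\|V^n-v(s_n)\|$.

First let $X=(1+\kappa)V-\hat V$. Fix $n\ge1$ and $x$, and let $q$ maximize $X_q^n(x)$. If $V_{q'}^n(x)-V_q^n(x)=\Upsilon$ for a neighbor $q'$, then
\[
X^n_{q'}(x)-X^n_q(x)\ge(1+\kappa)\Upsilon-(\Upsilon+2E)>0,
\]
which is impossible. So the first expression in (\ref{semi}) vanishes near $x$. Since $\Phi\ge0$ and $H$ is Lipschitz in the maximum norm, near $x$ we have
\begin{equation}\label{sub}
(1-\tau L)X_q^n\le\sup X^{n-1}+C\tau(\cE_n+E).
\end{equation}

Next let $X=\hat V-(1-\kappa)V$, and choose $q$ in the same way. If $v_{q'}-v_q=\Upsilon$ at $(s_n,x)$, then
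\[
X^n_{q'}(x)-X^n_q(x)\ge\Upsilon-2E-(1-\kappa)\Upsilon>0,
\]
which is again impossible. So $\Phi_q(s_n-)=0$ near $x$. The first expression in (\ref{semi}) is nonnegative, and (\ref{sub}) holds again.

In both cases $\max_qX_q^n$ is a bounded function that is locally a maximum of subsolutions. It therefore satisfies (\ref{sub}) on $\R$ in distributions, and
\[
\sup X^n\le\sup X^{n-1}+C\tau(\cE_n+E).
\]
Also $\sup X^0\le CE$. Combining the two cases gives $\cE_n\le CE+C\tau\sum_{i\le n}\cE_i$, and Gronwall's inequality completes the proof.
\end{proof}

\section{An example attaining the rate}

Put $\beta(x)=\phi-\sigma\bar x-\la(\Delta+\Upsilon)$ and $\lambda=\la+\lb$. Assume that there is a point $x_\circ$ with
\begin{equation}\label{assume}
-A+\gb<x_\circ<A-\ga,\qquad \beta_\circ:=\beta(x_\circ)>0 .
\end{equation}
This holds whenever $A$ is large enough. For the signal and cost parameters of the numerical experiment in \cite{m}, one can take $x_\circ=-10$. Fix a compact interval $\mathcal A\subset(-A,A)$ whose interior contains $[x_\circ-\gb,x_\circ+\ga]$.

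Choose $0\le\Psi\in C_c^\infty(-1,1)$ with $\Psi(\xi)=1-\xi^2$ for $|\xi|\le1/2$ and $\Psi\le3/4$ elsewhere. For small $\e>0$ define
\begin{equation}\label{reward}
g_q(x)=-\Upsilon|q|+\ind_{\{q\ge1\}}u_0(x),\qquad u_0(x)=\e^4\,\Psi\big(\e^{-3/2}(x-x_\circ)\big).
\end{equation}
This reward is smooth and admissible, and $\|u_0\|_{W^{2,\infty}}\le C\e$. In this section, constants may depend on $x_\circ$, $\mathcal A$ and $\Psi$. They do not depend on $\e$ unless written $C_\e$.

\begin{proposition}[Reduction]\label{reduce}
There are $s_\circ>0$ and an interval $I$ centered at $x_\circ$, both independent of $\e$, such that on $(0,s_\circ)\times I$ the function $u=w_0+\Upsilon$ satisfies
\begin{equation}\label{scalar}
u_s-Lu+\lambda u=-\beta\ind_{\{u>0\}},\qquad \Phi_1=\beta\ind_{\{u=0\}},\qquad 0\le-u_s\le\beta_\circ+C\e .
\end{equation}
The first time at which $u$ vanishes identically on $I$ is $s_*=\e^4(1+O(\e))/\beta_\circ$.
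\end{proposition}

\begin{proof}
Take $I=[x_\circ-\delta,x_\circ+\delta]$ so small that $2\delta<\gb$, that $\beta\ge\beta_\circ/2$ on $(-\infty,x_\circ+2\delta]$, and that $I$, $I+\ga$, $I-\gb$ lie in the interior of $\mathcal A$.

Let $s\le s_\circ$ with $s_\circ$ small. Since $|v_s|\le C$, we have $w_j>\Delta$ for $j<0$, $w_j<-\Delta$ for $j\ge0$, and $u\le Cs_\circ+\e^4$. These inequalities determine all maxima in $H_0$ and $H_1$, and give
\[
G_0=-\beta-\lambda u+\lb u(\cdot-\gb),\qquad F_0^+=0,\qquad \Phi_1=F_0^- .
\]
In particular, $u_s-Lu\le-\beta_\circ/4$ on $\{u>0,\ x\le x_\circ+2\delta\}$.

Let $x_1\le x_\circ+\delta$ and $|x_1-x_\circ|\ge\delta/2$. Compare $u$ with $c(x-x_1)^2$ on $|x-x_1|\le\delta/4$, choosing first $c$ and then $s_\circ$ and $\e$ small. This gives $u(s,x_1)=0$. Hence $u(\cdot-\gb)=0$ on $I$, and the two equations in (\ref{scalar}) follow.

We have $|Lu_0-\lambda u_0|+|\beta-\beta_\circ|\le C\e$ on the support of $u_0$. The comparison principle on $I$ gives
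\[
u_0-(\beta_\circ+C\e)s\le u\le\min\big\{u_0,\ (\e^4-(\beta_\circ-C\e)s)^+\big\}.
\]
This gives the estimate of $s_*$. Comparison with time translates gives the bounds on $u_s$.
\end{proof}

From now on, $u$ denotes this function extended by zero outside $I$ and for $s\ge s_*$. We continue $\beta$ by constants outside $I$. Section \ref{fb} then applies to $w=u-\Upsilon$, with $F^+=0$. The measure $\mu=\mu^-$ is nonnegative, because $u$ is nonincreasing in time. It coincides with $\partial_s\Phi_1$ inside $(0,s_\circ)\times I$.

The supports of $u(s,\cdot)$, $s<s_*$, are nested nonempty compact sets. Choose $x_*$ in their intersection and take $(s_*,x_*)$ as the base point. Then $f_0=\beta(x_*)=\beta_\circ+O(\e^{3/2})$. Put
\[
\zeta=-u_s\ge0,\qquad \nu=\nu^-,\qquad \omega(\varrho)=\nu\{0<r<\varrho\}.
\]
Equation (\ref{scalar}) gives $\frac12u_{xx}=(f-\zeta)\ind_{\{u>0\}}$ and $(\partial_s-L)\zeta=-\lambda\zeta-\mu$. Testing the second equation with heat kernels, we obtain
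\begin{gather}
m(r)=m(0+)+\omega(r)+O(\sqrt r),\label{mass}\\
\zeta(s_*-r,x)\le m(\tilde r)+C\sqrt{\tilde r}+C\,\frac{|x-x_*|+\sqrt r}{\sqrt{\tilde r}}\qquad(2r\le\tilde r<s_*).\label{point}
\end{gather}
The last term in (\ref{point}) bounds the $L^1$ distance between $p_{\tilde r-r}(\cdot-x)$ and $p_{\tilde r}(\cdot-x_*)$.

\begin{proposition}[Decay of the mass]\label{decay}
We have $m(0+)=f_0$, and $\omega(r)\le C/\log\log(1/r)$ for all sufficiently small $r$.
\end{proposition}

\begin{proof}
Suppose that $m(0+)<f_0$. By (\ref{point}), there are $c',\delta'>0$ such that $u_{xx}\ge c'\ind_{\{u>0\}}$ for $|x-x_*|<\delta'$ and all small $r$. On this interval $u(s_*-r,\cdot)$ is convex, and it is positive at points arbitrarily close to $x_*$. On one side of such a point it stays positive and grows quadratically. So it reaches the value $c'\delta'^2/8$, which contradicts $u\le Cr$. Hence $m(0+)\ge f_0$.

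It follows that $\av{z^2}_t\ge f_0^2/4$ for small $t$. By (\ref{mon}), for small $r$ there is $t\in(r,\sqrt r)$ with $\theta(t)^2\le C/\log(1/r)$. Here $a(t)=f_0-m(t)$. Taking $Y^2=\log\log(1/r)$ in (\ref{curv}), we get $m(t)\le f_0+C/\log\log(1/r)$. Both claims now follow from (\ref{mass}).
\end{proof}

\begin{proposition}[Width of the waiting region]\label{width}
Let $\eta$ be small and $\varrho\le\min\{s_*,\eta^3\}$. Suppose that $\zeta\le f_0+C\eta$ for $r\le\varrho$ and $|x-x_*|\le\sqrt{\varrho/\eta}$. Then, with $C'$ independent of $\eta$ and $\varrho$,
\[
u(s_*-r,x)\ge r\big(f_0-C'\eta(1+y^2)\big)\qquad\text{for } r\le\varrho,\ y^2\le1/\eta .
\]
\end{proposition}

\begin{proof}
Let $r\le\varrho$. The set $y^2>1/\eta$ has Gaussian measure at most $\eta$. By (\ref{mass}) and the hypothesis,
\[
f_0-C\eta\le m(r)\le(f_0+C\eta)\av{\ind_{\{u>0\}}}_r+C\eta .
\]
So $\av{\ind_{\{u>0\}}}_r\ge1-C\eta$. Since $u(s_*,x_*)=0$, Duhamel's formula gives
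\[
\av u_r=\int_0^r\av{f\ind_{\{u>0\}}}_t\,dt\ge r(f_0-C\eta).
\]
Let $U(y)=u(s_*-r,x_*+\sqrt r\,y)/r\le C$. For $y^2\le1/\eta$, the hypothesis gives $U\le f_0+C\eta$ and $U''\ge-C\eta$. The lower bound on the mean of $U$ therefore provides $y_0\in[-1,1]$ with $U(y_0)\ge f_0-C\eta$. Comparing with $U(y_0\pm1)$ gives $|U'(y_0)|\le C\eta$. Taylor's formula at $y_0$ completes the proof.
\end{proof}

We apply this first with $\eta=\e$ and $\varrho=s_*$, which is allowed by (\ref{scalar}). We find that $u>0$ for $y^2<c/\e$, and that
\begin{equation}\label{axis}
|u(s_*-r,x_*)-f_0r|\le C\e r\qquad(0\le r\le s_*).
\end{equation}

\begin{proposition}[Divergence of the moment]\label{diverge}
For all sufficiently small $\varrho$,
\[
\int_{\{r\ge\varrho\}}y^2\,d\nu\ge c\,\Lambda(\varrho)-C_\e .
\]
\end{proposition}

\begin{proof}
Taking $r=s_*$ in (\ref{axis}) gives $u_0(x_*)\ge\e^4(1-C\e)$. Hence $|x_*-x_\circ|\le\e^{3/2}/4$. Where $|x-x_\circ|\le\e^{3/2}/2$, we have $u_0>0$, so $u$ is a classical solution up to $s=0$ and
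\[
\zeta(0,x)=\beta-Lu_0+\lambda u_0=f_0+\e+O(\e^{3/2}).
\]
Since $\sqrt{s_*}\le C\e^2$, the density $p_{s_*}(\cdot-x_*)$ has mass at most $Ce^{-c/\e}$ outside this interval. As $\zeta\ge0$, letting $r\uparrow s_*$ in (\ref{mass}) gives $\omega(s_*)\ge\e/2$.

For $i\ge0$ put $\eta_i=2^{-i-2}\e$ and $r_i=\sup\{r\le s_*:\omega(r)\le\eta_i\}$. Then $0<r_i<s_*$ and
\[
\nu\{r<r_i\}\le\eta_i\le\nu\{r\le r_i\}.
\]
We show by induction that, for a small constant $c_1$,
\begin{equation}\label{induct}
\sqrt{r_i}\le\eta_i,\qquad u>0\ \text{ for } 0<r\le r_i,\ y^2<c_1/\eta_i .
\end{equation}
The case $i=0$ was established above. Assume (\ref{induct}) for some $i$, and put $\hat r=\eta_i^3r_i$. The measure $\nu$ vanishes where $u>0$. By (\ref{block}),
\[
\nu\{\hat r\le r\le r_i\}\le C\log(1/\eta_i)\,e^{-c_1/(4\eta_i)}<\eta_i/2,
\]
provided that $\e$ is small in terms of $c_1$. Hence $\omega(\hat r)>\eta_{i+1}$. This gives $r_{i+1}\le\hat r$ and $\sqrt{r_{i+1}}\le\eta_{i+1}$.

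Now use (\ref{mass}) and (\ref{point}) with $\tilde r\in(r_i/2,r_i)$. They give $\zeta\le f_0+C\eta_i$ for $r\le\hat r$ and $|x-x_*|\le\sqrt{\hat r/\eta_i}$. By Proposition \ref{width}, $u>0$ for $r\le\hat r$ and $y^2<c/\eta_i$, where $c$ does not depend on $i$ or $c_1$. Taking $c_1\le c/2$ closes the induction.

By (\ref{induct}), $y^2\ge\frac{c_1}2\sum_i\eta_i^{-1}\ind_{\{r\le r_i\}}$ holds $\nu$-almost everywhere. Therefore
\[
\int_{\{r\ge\varrho\}}y^2\,d\nu\ge\frac{c_1}2\sum_i\Big(1-\frac{\omega(\varrho)}{\eta_i}\Big)^+\ge\frac{c_1}4\,\#\{i:\eta_i\ge2\omega(\varrho)\}.
\]
By Proposition \ref{decay}, the number of such indices is at least $\Lambda(\varrho)-C_\e$.
\end{proof}

\begin{theorem}[Lower bound]\label{lower}
Assume (\ref{assume}), and fix $M_0>0$. There are $c,\e_0>0$, which may also depend on $M_0$, such that the following holds for the reward (\ref{reward}) with any $\e\le\e_0$. Let $V$ solve either (\ref{semi}), or the fully discrete scheme (\ref{full}) with $h\le M_0\tau$ and an arbitrary boundary treatment. Let $\cE$ be the maximum of $|V_q^n(x)-v_q(s_n,x)|$ over all $n$, all $q$, and all points, respectively nodes, $x\in\mathcal A$. Then for all sufficiently small $\tau$,
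\[
\cE\ge c\,\tau\log\log\log(1/\tau).
\]
\end{theorem}

\begin{proof}
Put $\varrho=\tau^{1/3}$ and $B=\cE+\tau$. Choose $n$ so that $\varrho'=s_*-s_n$ satisfies $|\varrho'-3\varrho|\le\tau$.

\emph{Step 1: the linear error.} Apply Proposition \ref{formula} with $q=1$ at $(s_n,x_*)$. By (\ref{side}), the region outside $I$ contributes $O(\tau)$. Inside $I$ the measure is $\mu\ge0$, so we may restrict the integral to $r\ge\varrho'$. For such $r$, the kernel $\varphi_r(x)=x^2p_r(x)/r$ satisfies
\[
|\varphi_{r+\varrho'}-\varphi_r|\le C\,\frac{\varrho'}r\,\frac1{\sqrt r\,(1+x^2/r)} .
\]
By (\ref{block}), moving the base point to $(s_*,x_*)$ changes the integral by $O(1)$. Since $\Lambda(2\varrho')=\Lambda(\tau)+o(1)$, Proposition \ref{diverge} gives
\begin{equation}\label{step1}
W_1^n(x_*)-v_1(s_n,x_*)\ge c\tau\Lambda(\tau)-C_\e\tau .
\end{equation}

\emph{Step 2: a supersolution of the linear scheme.} Let $I'$ be the middle half of $I$. We construct functions $\tilde V^i$ on $I'$ such that
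\begin{equation}\label{step2}
|\tilde V^i-v_1(s_i)|\le CB,\qquad \db\tilde V^i-\tfrac12\tilde V^i_{xx}\ge b\,\partial_xv_1(s_i)+H_1[v(s_i)]+O_{-1}(B).
\end{equation}
For (\ref{semi}) we can take $\tilde V=V_1$, since the first expression in the scheme is nonnegative.

For the fully discrete scheme, extend grid functions so that they are constant on cells, and put $\tilde V=\chi*V_1$. Here $\chi$ is an even nonnegative mollifier of width $\sqrt\tau$. Since $V_1=v_1+O(B)$ on $I$ and $|\partial_{xx}v_1|\le C$, we get $\tilde V=v_1+O(B)$ and $|\partial_x^4\tilde V|\le CB\tau^{-2}$. Hence $\nabla^+\nabla^-\tilde V=\tilde V_{xx}+O(B)$.

Next, $H_1[\mathcal IV]=H_1[v]+O(B)$ on $I$. At the nodes,
\[
b^\pm\nabla^\pm V_1=b^\pm\partial_xv_1+\nabla^\pm\big(b^\pm(V_1-v_1)\big)+O(B).
\]
After extension, the middle term is the derivative of a moving average of size $O(B)$, so it is $O_{-1}(B)$. Finally, convolution with $\chi$ changes a Lipschitz function by $O_{-1}(\tau)$, as one sees by applying it to a primitive. Convolving the inequality given by the scheme with $\chi$ now yields (\ref{step2}).

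\emph{Step 3: the obstacle does not cancel the error.} Let $\Xi^i=\tilde V^i-W_1^i$ and $\Omega_i=\{u(s_i,\cdot)>0\}$. These open sets are compactly contained in $I'$. By Proposition \ref{formula},
\[
|\Xi^i|\le M:=C\big(B+\tau\Lambda(\tau)\big)\quad\text{on }I' .
\]
Since $\Phi_1(s_i-)=0$ on $\Omega_i$, (\ref{W}) and (\ref{step2}) give $\db\Xi^i-\frac12\Xi^i_{xx}\ge O_{-1}(B)$ there.

Let $\bar\zeta=\beta_\circ+C\e$ be the bound in (\ref{scalar}). With $\Gamma_0=0$, define
\[
\Theta(s,x)=\frac{u(s+\varrho,x)-u(s+2\varrho,x)}\varrho\in[0,\bar\zeta],\qquad \Theta^i(x)=\E\,\Theta(\Gamma_i,x).
\]
The set $\{u>0\}$ shrinks in time, so (\ref{scalar}) gives $\Theta_s\le L\Theta$. Also $\db\Theta^i=\E\,\Theta_s(\Gamma_i,\cdot)$. Hence
\[
\db\Theta^i-\tfrac12\Theta^i_{xx}\le b\,\Theta^i_x=O_{-1}(1).
\]
Chebyshev's inequality gives $\mathbb P(|\Gamma_i-s_i|>\varrho/2)\le C\tau^{1/3}$. If $x\notin\Omega_i$, then $\Theta(s,x)=0$ for $s\ge s_i-\varrho$, and so $\Theta^i(x)\le\bar\zeta/2$. By (\ref{axis}), $\Theta(s,x_*)\ge\bar\zeta-C\e$ for $|s-s_n|\le\varrho/2$. Thus $\Theta^n(x_*)\ge\bar\zeta-C\e$ for small $\tau$.

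Consider $X^i=\Xi^i+2M(1-\Theta^i/\bar\zeta)$. We have $X^0\ge-CB$ on $I'$ and $X^i\ge0$ on $I'\setminus\Omega_i$. On $\Omega_i$,
\[
\db X^i-\tfrac12X^i_{xx}\ge O_{-1}(M).
\]
Let $Z$ be the solution on $\R$ of the linear scheme with this right side and $Z^0=0$. By Proposition \ref{linear}, $\|Z^i\|\le C\sqrt{s_*}\,M\le C\e^2M$ for $i\le n$. The maximum principle for $X^i-Z^i$ on $\Omega_i$ and induction on $i$ give $X^n\ge-CB-C\e^2M$. Therefore
\[
\Xi^n(x_*)\ge-CB-C\e M .
\]
Add this to (\ref{step1}) and use the first bound in (\ref{step2}). We obtain
\[
CB\ge(c-C\e)\,\tau\Lambda(\tau)-C_\e\tau .
\]
Since $c$ and $C$ do not depend on $\e$, the theorem follows by taking first $\e$ and then $\tau$ small.
\end{proof}

\section{Conclusion}

For admissible terminal rewards, and under condition (\ref{assume}), the worst-case maximum-norm error of the implicit time discretization has exact order $\delta t\log\log\log(1/\delta t)$. The convergence statement of \cite{m} therefore cannot be strengthened to a bound $C(\delta t+\delta\alpha)$ for all smooth admissible rewards. Refining the signal grid or changing the boundary treatment does not remove the loss. The constant in the lower bound does not decrease as the perturbation of the reward becomes smaller, although the step size below which the bound applies depends on the perturbation.

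The extra factor grows too slowly to matter at practical step sizes, so Theorem \ref{upper} also justifies treating the time discretization as first order in computations. We have not determined the asymptotic constant, and the upper bound does not cover the error of the signal grid.

\end{document}
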